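\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\vb}{\overline v}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}
\begin{center}{\Large\bf On the direction of motion of mechanical systems\\ under an unknown friction law}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A system of masses on a line repeats a periodic stroke, without inertia, against friction given by an even, strictly convex Lagrangian $L$. We construct a single stroke of countably many masses which moves forward for every non-quadratic $L$. With finitely many masses, any stroke which moves at all is sent in both directions by smooth Lagrangians with $L''$ arbitrarily close to $1$. For $N$ equal masses we find the exact threshold: some stroke moves forward for all non-quadratic $L$ with $L''-1$ sufficiently small in the norm of a concave modulus of continuity $\varpi$ if and only if $N\ge5$ and $\int_0^1\varpi(t)^{N-2}\,dt/t<\infty$.
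\end{abstract}

\section{Introduction}
\subsection{Motivation}
Can a crawling toy be sold with an arrow painted on its back? The toy has no wheels, claws or sensors. Its parts slide along a line, and their relative motion is fixed in the factory. The floor is chosen by the customer. It resists sliding equally in both directions, and it resists more at higher speed. The manufacturer knows nothing else about it.

On one kind of floor the toy must fail. If the resistance is proportional to the velocity, the forces balance only when the center of mass is at rest. This is Theorem~1 of Wolansky [W1], whose model we use. He conjectured that three parts suffice for motion under every other power law, and the published version [W2] establishes self-locomotion for non-quadratic Hamiltonians and at least three particles. These statements concern one friction law, given in advance. The manufacturer needs the quantifiers in the opposite order, and needs the sign of the velocity as well.

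There is a reason to doubt that this is possible. The motion is caused by the deviation of the friction from a linear law, and to first order the opposite deviation causes the opposite motion. A stroke which always goes forward must cancel this first order effect, and live on something like the square of the deviation.

Crawling by means of a nonlinear, symmetric resistance has been studied for particular rheologies in [CBH], [LH] and [DT]. For two-body crawlers see [WL], and for convergence to a periodic regime under general monotone friction see [GMR]. Reversals of direction under a change of parameters are also familiar in the theory of ratchets [R]. We are not aware of earlier results on strokes whose direction is the same for all friction laws.

\subsection{Objectives and outline of results}
Our aim is to determine how far the mobility results of [W1], [W2] can be made independent of the Lagrangian $L$, which is always even and strictly convex. The model is recalled in section~\ref{model}, and the theorems are stated in section~\ref{oneway}.

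With countably many parts, the quadratic Lagrangian is the only obstruction. We give a stroke whose velocity is an explicit integral of squares, and is positive for every other $L$. Five equal parts suffice if a Lipschitz bound on $\log L''$ is known in advance.

In section~\ref{osc} we show that no finite number of parts suffices in general, whatever their masses. The parts resonate with a small, rapid oscillation of $L''$, and this can always be used to reverse the motion. In section~\ref{five} we show that, for five or more equal masses, this is the only obstruction near the quadratic Lagrangian. For example, let $L''-1$ be small in the norm of the modulus $|\log t|^{-\beta}$, $\beta>0$. Then the least number of equal parts which can guarantee forward motion for all non-quadratic $L$ is exactly
$$\max\{5,\ \lfloor 1/\beta\rfloor+3\}\ .$$

We borrow from [W1] the description of a stroke by the distribution of its velocities. Modifying a nonlinearity by a superimposed symmetric signal is known in control theory as dither [ZS]. Section~\ref{osc} uses Wiener's formula for the atoms of a measure, and section~\ref{five} measures a function by its distance from affine functions at all positions and scales, as in Dorronsoro [D].

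\section{Description of the model}\label{model}
A system consists of finitely or countably many parts, of masses $m_j>0$ with $\sum m_j=1$. A {\it stroke} is a family $\vec y=(y_j)$ of absolutely continuous, $1$-periodic functions with $\sup_j|\dot y_j|\in L^1(0,1)$. The position of part $j$ on the floor is $x(t)+y_j(t)$.

\begin{definition}
A Lagrangian $L:\R\to\R$ is admissible if it is even and strictly convex, and $L(0)=0$. Its friction law $\phi$ is the mean of its two one-sided derivatives.
\end{definition}
Thus $\phi$ is odd and strictly increasing. For a bounded family $\vec v=(v_j)$ let $u_L(\vec v)$ be the minimizer of $u\mapsto\sum m_jL(v_j+u)$. If $L$ is differentiable, it is the solution of the balance of forces
\begin{equation}\label{balance}
\sum_j m_j\,\phi(v_j+u)=0\ .
\end{equation}
The asymptotic motion in [W1] is $\dot x=u_L(\dot{\vec y})$, so the mean velocity is
$$\vb_L=\int_0^1u_L(\dot{\vec y}(t))\,dt\ .$$
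Writing $\vec e=(1,1,\ldots)$, we have
\begin{equation}\label{sym}
|u_L(\vec v)|\le\sup_j|v_j|\ ,\qquad u_L(-\vec v)=-u_L(\vec v)\ ,\qquad u_L(\vec v+c\vec e)=u_L(\vec v)-c\ .
\end{equation}
In particular $\vb_L$ is defined even if $L$ grows so fast that the action is infinite. If $L$ is quadratic then $u_L=-\sum m_jv_j$, and $\vb_L=0$.

Let the number $N$ of parts be finite. By (\ref{sym}), subtracting the center of mass from all the $y_j$ does not change $\vb_L$. After this is done, $u_L$ is a function of the centered measure
$$\mu=\sum_j m_j\delta_{\dot y_j(t)}\ .$$
Let $P$ be the distribution of $\mu$ when $t$ is uniform in $[0,1]$. Let $\check\mu$ be the reflection of $\mu$ in the origin, and let $\check P$ be its distribution. Then
\begin{equation}\label{R}
2\vb_L=\int u_L(\mu)\,R(d\mu)\ ,\qquad R:=P-\check P\ .
\end{equation}
\begin{definition}
A stroke is symmetric if $R=0$.
\end{definition}
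A symmetric stroke does not move under any admissible $L$.

\begin{definition}
A modulus is a continuous, concave, nondecreasing function $\varpi:[0,\infty)\to[0,1]$ which vanishes exactly at $0$. For $0<\eps<1$, the set $\U(\varpi,\eps)$ consists of the admissible $L\in C^2(\R)$ with
$$|L''(s)-1|\le\eps\ ,\qquad |L''(s)-L''(t)|\le\eps\,\varpi(|s-t|)\qquad(s,t\in\R)\ .$$
\end{definition}

\section{One-way strokes}\label{oneway}
\subsection{Main results}
\begin{theorem}\label{infinite}
Consider the system with four parts of mass $2^{-n-2}$ for each $n\ge1$.
\begin{description}
\item{a)} There is a stroke with $|\dot y_j|\le1$ such that $\vb_L\ge0$ for every admissible $L$, with equality if and only if $L$ is quadratic on $[-2,2]$.
\item{b)} There is a stroke such that $\vb_L>0$ for every admissible, non-quadratic $L$.
\end{description}
\end{theorem}

\begin{theorem}\label{lip}
For each $\Lambda>0$ there is a stroke of five equal masses such that $\vb_L>0$ for every admissible, non-quadratic $L\in C^2$ for which $L''>0$ and $\log L''$ is $\Lambda$-Lipschitz.
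\end{theorem}

\begin{theorem}\label{finite}
Let $N<\infty$. Put $K=\max\{N,3\}$ if the masses are equal, and $K=N2^N$ otherwise. Let $\varpi$ be a modulus with
\begin{equation}\label{div}
\int_0^1\varpi(t)^{K-2}\,\frac{dt}t=\infty\ .
\end{equation}
Then, for every stroke which is not symmetric and every $\eps$, the velocity $\vb_L$ takes both signs on $\U(\varpi,\eps)\cap C^\infty$.
\end{theorem}
A modulus equal to $1/\log|\log t|$ near $0$ satisfies (\ref{div}) for all $K$. Hence Theorem~\ref{infinite} fails for every finite system. It also follows that the symmetric strokes are the only ones which never move.

\begin{theorem}\label{sharp}
For $N<\infty$ equal masses and any modulus $\varpi$, the following are equivalent.
\begin{description}
\item{i)} $N\ge5$ and $\int_0^1\varpi(t)^{N-2}\,dt/t<\infty$.
\item{ii)} For some $\eps$, there is a stroke with $\vb_L>0$ for all non-quadratic $L\in\U(\varpi,\eps)$.
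\item{iii)} For some $\eps$, there is a non-symmetric stroke with $\vb_L\ge0$ for all $L\in\U(\varpi,\eps)$.
\end{description}
\end{theorem}

\noindent{\bf Remark:} The strokes in Theorems~\ref{infinite}b, \ref{lip} and \ref{sharp}(ii) have unbounded speed, as they must, since a bounded stroke meets only a bounded piece of $L$. Those we construct satisfy $\sup_j|\dot y_j|\in L^\sigma$ for every finite $\sigma$. We make no claim on their efficiency, and we do not claim that $K=N2^N$ is optimal for unequal masses.

\medskip\noindent{\bf Remark:} Evenness cannot be dropped. For $L(s)=e^s-s-1$, Jensen's inequality in (\ref{balance}) gives $u_L\le-\sum m_jv_j$, so no stroke moves forward.

\subsection{Relaxation}
We specify strokes by random velocities, as in Lemma~3.3 of [W1]. Let $\vec V=(V_j)$ be a Borel function of finitely many real random variables, with
$$\E\sup_j|V_j|<\infty\ ,\qquad \E V_j=0\quad\mbox{for all } j\ .$$
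Any probability measure on a Euclidean space is a Borel image of Lebesgue measure on $[0,1]$. So we may regard $\vec V$ as a function of $t\in[0,1]$. Then $\vec y(t)=\int_0^t\vec V$ is a stroke, and $\vb_L=\E\,u_L(\vec V)$ for all $L$.

\subsection{Proof of Theorem~\ref{infinite}}
Consider three patterns of velocities for a group of four equal parts:
$$\vec d^0=(0,0,0,0)\ ,\qquad \vec d^1=(r,-r,0,0)\ ,\qquad \vec d^2=(r,-r,r,-r)\ .$$
If the group drifts with velocity $a$, its resistance per unit mass is, respectively,
$$F_0(a)=\phi(a)\ ,\qquad F_1=\frac{F_0+F_2}2\ ,\qquad F_2(a)=\frac{\phi(a+r)+\phi(a-r)}2\ .$$
Each $F_k$ is odd and strictly increasing.

Let $r$ and $\alpha$ be independent and uniform in $(-1,1)$ and $(0,1)$. Define $\vec V^k$ as follows. If the $n$-th binary digit of $\alpha$ is $1$, the four parts of mass $2^{-n-2}$ have the velocities $\vec d^k$. If it is $0$, all four have velocity $-1$. The parts of the first kind have total mass $\alpha$. Independently of $r$ and $\alpha$, let
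\begin{equation}\label{mix}
\vec V=\vec V^0,\ \vec V^2,\ -\vec V^1\qquad\mbox{with probabilities}\quad\tfrac14,\ \tfrac14,\ \tfrac12\ .
\end{equation}
Each coordinate of each $\vec V^k$ has mean $-1/2$. Hence $\E\vec V=0$, and $\vec V$ defines a stroke with $|\dot y_j|\le1$.

The strictly convex function minimized by $u_L(\vec V^k)$ has the subgradient $\alpha F_k(a)-(1-\alpha)\phi(1-a)$ at $a$. So $0\le u_L(\vec V^k)\le1$. For fixed $r$ this subgradient is a derivative, except on a countable set of $a$ which does not depend on $\alpha$. For the remaining $a\in(0,1)$,
$$u_L(\vec V^k)>a\iff\alpha<\frac{\phi(1-a)}{H_k}\ ,\qquad H_k:=\phi(1-a)+F_k(a)\ .$$
Therefore $\E\,u_L(\vec V^k)=\int_0^1\!\int_0^1\phi(1-a)H_k^{-1}\,da\,dr$. Since $2H_1=H_0+H_2$,
$$\frac1{H_0}+\frac1{H_2}-\frac2{H_1}=\frac{(H_2-H_0)^2}{2H_0H_1H_2}\ ,$$
and (\ref{sym}), (\ref{mix}) give
\begin{equation}\label{square}
\vb_L=\frac1{32}\int_0^1\!\!\int_0^1\frac{\phi(1-a)\,\bigl[\phi(a+r)+\phi(a-r)-2\phi(a)\bigr]^2}{H_0H_1H_2}\,da\,dr\ .
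\end{equation}
This is nonnegative, and it vanishes if $L$ is quadratic on $[-2,2]$. Conversely, if it vanishes then the bracket is zero almost everywhere. Integrating in $a$ we obtain the parallelogram law
$$L(a+r)+L(a-r)=2L(a)+2L(r)\ ,\qquad 0\le a,r\le1\ .$$
By induction $L(j/n)=j^2L(1/n)$ for $0\le j\le n$, so $L$ is quadratic on $[0,1]$. The choice $a=r$ extends this to $[0,2]$, which proves a).

For b), multiply $\vec V$ by an independent factor which equals $k$ with probability $2^{-k}$, $k\ge1$. Since $u_L(k\vec v)=k\,u_{L(k\,\cdot)}(\vec v)$, the $k$-th contribution to $\vb_L$ is nonnegative, and it vanishes only if $L$ is quadratic on $[-2k,2k]$. \qed

\subsection{Proof of Theorem~\ref{lip}}
Let $r$ be a standard normal variable, and $X$ an independent exponential variable of rate $2\Lambda$. Put $\vec V^k=(\vec d^k,-X)$ and define $\vec V$ by (\ref{mix}). Again $\E\vec V=0$. The balance of forces for $\vec V^k$ reads $4F_k(u)=\phi(X-u)$, so $u>0$. Given $r$, the probability that $u>a\ge0$ is $e^{-2\Lambda a}W(4F_k(a))$, where
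$$W(\xi)=e^{-2\Lambda\phi^{-1}(\xi)}\quad(0\le\xi<\sup\phi)\ ,\qquad W(\xi)=0\quad(\xi\ge\sup\phi)\ .$$
Now $W'(\phi(x))=-2\Lambda e^{-2\Lambda x}/L''(x)$ is negative and strictly increasing. So $W$ is convex on $[0,\infty)$, and strictly convex below $\sup\phi$. Thus
$$\vb_L=\frac14\,\E\int_0^\infty e^{-2\Lambda a}\bigl[W(4F_0)+W(4F_2)-2W(4F_1)\bigr]da\ge0\ .$$
Equality forces $F_2(a)=F_0(a)$ for all $r$ and all small $a>0$. Differentiating at $a=0$ gives $L''(r)=L''(0)$. \qed

\section{Oscillating Lagrangians}\label{osc}
In this section $N$ is finite, a stroke is fixed, and $R$ is the signed measure in (\ref{R}). We write $\mu(\Xi)=\int\Xi\,d\mu$.

\subsection{Resonances}
A {\it profile} is a finite sum of functions of the form
\begin{equation}\label{elem}
G(x,\theta)=g(x)e^{\ii\alpha\theta}-g(-x)e^{-\ii\alpha\theta}\ ,\qquad g\in C_c^\infty(\R;\mathbb C)\ ,\quad\alpha\in\R\ .
\end{equation}
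Profiles satisfy $G(-x,-\theta)=-G(x,\theta)$, and their real and imaginary parts are profiles. For profiles $G_1,\ldots,G_k$ and a real, odd $\Xi\in C_c^\infty$, define
$$D_k(\omega)=\int\partial_U^{k-1}\Bigl[\prod_{j=1}^k\int G_j(x,\omega x+U)\,\mu(dx)\Bigr]_{U=-\mu(\Xi)}R(d\mu)\ .$$
Expanding the product shows that $D_k$ is the Fourier transform of a finite complex measure on $\R$. Let $M_k$ be the mass of this measure at $0$. If each $G_j$ is of the form (\ref{elem}), with data $g_j,\alpha_j$, then
\begin{equation}\label{Mk}
M_k=\sum_{s\in\{\pm1\}^k}s_1\cdots s_k\,(\ii\,s\cdot\alpha)^{k-1}\int e^{-\ii(s\cdot\alpha)\mu(\Xi)}\,I_s(\mu)\,R(d\mu)\ ,
\end{equation}
where
$$I_s(\mu)=\int_{\{\sum s_j\alpha_jx_j=0\}}\ \prod_{j=1}^kg_j(s_jx_j)\ \mu^{\otimes k}(dx)\ .$$

Let $A_n^\pm$ denote the average over $\omega\in\pm[2^n,2^{n+1}]$. For $t\ne0$ we have $A_n^\pm e^{\ii\omega t}\to0$ and
$$|A_n^+e^{\ii\omega t}-A_n^-e^{\ii\omega t}|\le C\min\{2^n|t|,\ (2^n|t|)^{-1}\}\ .$$
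The sum of the right side over $n$ is bounded uniformly in $t$. Consequently
\begin{equation}\label{wiener}
A_n^\pm D_k\to M_k\ ,\qquad\sum_n|A_n^+D_k-A_n^-D_k|<\infty\ .
\end{equation}

\begin{lemma}\label{vanish}
Assume (\ref{div}), and assume that $\vb_L\ge0$ on $\U(\varpi,\eps)\cap C^\infty$. Then $M_k=0$ for $1\le k\le K$, for all profiles and all $\Xi$.
\end{lemma}
\begin{proof}
$M_k$ is symmetric and multilinear in the profiles. By polarization we may take them all equal to one real profile $G$. For $\omega$ of either sign consider the odd function
$$\phi(x)=x+\omega^{-1}\bigl[\Xi(x)+\lambda G(x,\omega x)\bigr]\ .$$
If $|\omega|\ge1$ then $|\phi'-1|\le C(|\lambda|+|\omega|^{-1})$, and the oscillation of $\phi'$ over a distance $t$ is at most
$$C|\lambda|\min\{1,|\omega|t\}+C|\omega|^{-1}\min\{1,t\}\ .$$
By the concavity of $\varpi$, there is $c>0$ such that the corresponding $L$ lies in $\U(\varpi,\eps)$ whenever $n$ is large, $2^n\le|\omega|\le2^{n+1}$ and $|\lambda|\le\lambda_n:=c\,\varpi(2^{-n-1})$.

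Since $\mu$ is centered, (\ref{balance}) shows that $U=\omega u_L(\mu)$ is bounded, and then that
$$U+\mu(\Xi)+\lambda\Gamma(U)=O(|\omega|^{-1})\ ,\qquad\Gamma(U):=\int G(x,\omega x+U)\,\mu(dx)\ .$$
Each derivative of $\Gamma$ is bounded uniformly in $\mu$ and $\omega$. For small $\lambda$, dropping the right side therefore changes $U$ by $O(|\omega|^{-1})$. The resulting equation is solved by Lagrange's inversion formula, with a uniform remainder. Integrating against $R$, we get
$$2\omega\,\vb_L=-\int\mu(\Xi)\,R(d\mu)+\sum_{k=1}^K\frac{(-\lambda)^k}{k!}D_k(\omega)+O\bigl(|\lambda|^{K+1}+|\omega|^{-1}\bigr)\ .$$
Let $p_n^\pm(\lambda)$ be the polynomials obtained by applying $A_n^\pm$ to the right side without its remainder. Put $\eta_n=C(\lambda_n^{K+1}+2^{-n})$. Since $\vb_L\ge0$, each of the four numbers
$$p_n^+(\lambda)\ ,\quad p_n^+(-\lambda)\ ,\quad-p_n^-(\lambda)\ ,\quad-p_n^-(-\lambda)\qquad(|\lambda|\le\lambda_n)$$
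is at least $-\eta_n$. In their sum the constant and linear terms cancel. By (\ref{wiener}) the sum is at most $\lambda_n^2b_n$, where $b_n\ge0$ and $\sum b_n<\infty$. Hence $|p_n^+|\le3\eta_n+\lambda_n^2b_n$ on $[-\lambda_n,\lambda_n]$. All norms on the polynomials of degree at most $K$ are equivalent, so
$$|A_n^+D_k|\,\lambda_n^k\le C\bigl(\lambda_n^{K+1}+2^{-n}+\lambda_n^2b_n\bigr)\ ,\qquad1\le k\le K\ .$$
Suppose that one of these $M_k$ is not zero. Since $\lambda_n\to0$, we obtain $\lambda_n^K\le C(2^{-n}+\lambda_n^2b_n)$ for large $n$. Then
$$\lambda_n^{K-2}\le C\bigl(2^{-n(K-2)/K}+b_n\bigr)\ .$$
The right side is summable, which contradicts (\ref{div}).
\end{proof}

\subsection{Proof of Theorem~\ref{finite}}
Replacing $\vec y$ by $-\vec y$ changes the sign of $\vb_L$. So it is enough to show that the conclusion of Lemma~\ref{vanish} implies $R=0$. Suppose that $R\ne0$.

We first use $\Xi$ to separate the terms of (\ref{Mk}). Let $(\Xi_n)$ be uniformly dense among the odd test functions bounded by $1$, and put
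$$c(\mu):=\sup_n|\mu(\Xi_n)|=\sum_{x>0}\bigl|\mu\{x\}-\mu\{-x\}\bigr|\ .$$
The function $c$ takes finitely many values, and $c(\check\mu)=c(\mu)$. The measure $R$ vanishes on $\{c=0\}$, where $\mu=\check\mu$. Let $c_0>0$ be the largest value for which the restriction $R_0$ of $R$ to $\{c=c_0\}$ is not zero.

Fix $k\le K$, the functions $g_j$, and $\alpha\in(0,\infty)^k$. On the pairs $(s,\mu)$ consider the finite measure $s_1\cdots s_k(s\cdot\alpha)^{k-1}I_s(\mu)R(d\mu)$. Push it forward to $\R^{\mathbb N}$ by $\zeta_n=(s\cdot\alpha)\mu(\Xi_n)$. By (\ref{Mk}), applied to linear combinations of the $\Xi_n$, every finite-dimensional marginal of the image has zero Fourier transform. So the image is zero. Evaluate it on the set $\{\sup_n|\zeta_n|=c_0\sum\alpha_j\}$. By the choice of $c_0$, only the pairs with $s=\pm(1,\ldots,1)$ and $c(\mu)=c_0$ contribute. The two signs contribute equally, because $R_0$ changes sign under reflection. The $g_j$ being arbitrary, we conclude that
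\begin{equation}\label{hyper}
\int\mu^{\otimes k}(Y)\,R_0(d\mu)=0\qquad\mbox{for all Borel sets }Y\subset\alpha^\perp,\quad\alpha\in(0,\infty)^k,\quad k\le K\ .
\end{equation}

Next, let $w=(w_1,\ldots,w_p)$ be one of the finitely many possible lists of weights of the atoms of $\mu$, read from left to right. Let $Z$ be a Borel subset of $\{x_1<\cdots<x_p,\ w\cdot x=0\}$. Given integers $k_j\ge1$ with $\sum k_j\le K$, repeat the $j$-th coordinate $k_j$ times. This maps $Z$ into the hyperplane with the positive coefficients $w_j/k_j$. So (\ref{hyper}) gives
$$\int\sum_{x\in Z}\Phi\bigl(\mu\{x_1\},\ldots,\mu\{x_p\}\bigr)\,R_0(d\mu)=0$$
for $\Phi=t_1^{k_1}\cdots t_p^{k_p}$, and hence for any polynomial of degree at most $K$ which is divisible by $t_1\cdots t_p$. Let $S$ be the set of subset sums of the masses, including $0$, and take
$$\Phi(t)=\prod_{j=1}^p\ \prod_{a\in S,\ a<w_j}(t_j-a)\ .$$
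Its degree is at most $N2^N$, and for equal masses it is $\sum Nw_j=N$. It vanishes at $(\mu\{x_j\})_j$ unless $\mu\{x_j\}\ge w_j$ for all $j$, that is, unless $\mu=\sum w_j\delta_{x_j}$. Also $\Phi(w)>0$. Therefore $R_0\{\sum w_j\delta_{x_j}:x\in Z\}=0$ for all $w$ and $Z$. So $R_0=0$, a contradiction. \qed

\subsection{At most four equal masses}
\begin{lemma}\label{four}
Let $N\le4$, let the masses be equal, and let $\varpi$ be any modulus. If $\vb_L\ge0$ on $\U(\varpi,\eps)$, then the stroke is symmetric.
\end{lemma}
\begin{proof}
For $N\le2$ we always have $\mu=\check\mu$. Let $N=3$ or $4$.

{\it Step 1: $M_k=0$ for $k\le4$ and $\Xi=0$.} Let $\Omega$ be odd and bounded, with all derivatives bounded. For small $\lambda$ the law $\phi=x+\lambda\Omega$ comes from $\U(\varpi,\eps)$. Lagrange's formula gives
$$2\vb_L=\sum_{k=1}^4\frac{(-\lambda)^k}{k!}T_k(\Omega)+O(|\lambda|^5)\ ,\qquad T_k(\Omega)=\int\partial_u^{k-1}\bigl[\mu(\Omega(\cdot+u))^k\bigr]_{u=0}\,R(d\mu)\ .$$
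Hence $T_1=0$, and the quadratic form $T_2$ is nonnegative. We have
$$\sum_j\sin av_j\,\sum_j\cos av_j=\frac12\sum_j\sin2av_j+\sum_{j<l}\sin a(v_j+v_l)\ .$$
When $\sum v_j=0$, the last sum is $0$ for $N=4$ and $-\sum\sin av_j$ for $N=3$. So $T_1=0$ implies $T_2(\sin a\,\cdot)=0$. By the Cauchy--Schwarz inequality, every sine lies in the kernel of the bilinear form of $T_2$. An odd test function $\Omega$ is an integral of sines with a rapidly decreasing weight, so $T_2(\Omega)=0$. For such $\Omega$ it follows that $T_3(\Omega)=0$ and $T_4(\Omega)\ge0$.

Now take $\Omega=\omega^{-1}G(x,\omega x)$ with a real profile $G$. Then $\omega T_k(\Omega)=D_k(\omega)+O(|\omega|^{-1})$, and $T_k(\Omega)\ge0$ for $k\le4$. Applying $A_n^+$ and $A_n^-$ gives $M_k\ge0$ and $M_k\le0$. Polarization completes the step.

{\it Step 2: $R=0$.} The measure $R$ is carried by $\{\mu\ne\check\mu\}$. Such a $\mu$ has no two opposite nonzero atoms, since the remaining one or two velocities would sum to zero. Also, at least three of its velocities are nonzero. So it is described by its distinct nonzero speeds $0<x_1<\cdots<x_p$ and by their signed multiplicities
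\begin{equation}\label{n}
n\in(\mathbb Z\setminus\{0\})^p\ ,\qquad3\le\sum|n_j|\le N\ ,\qquad n\cdot x=0\ .
\end{equation}
Let $R_n(dx)$ be the corresponding part of $R$, so that $R_{-n}=-R_n$. Suppose that $R\ne0$, and take the largest $p$ for which some $R_n\ne0$. By Step~1, formula (\ref{Mk}) with $k=p$ and $\Xi=0$ defines the zero measure in the variables $(s_jx_j)_j$. Restrict this measure to positive, increasing tuples. We obtain, for each $\alpha\in\R^p$,
\begin{equation}\label{rel}
\sum_n n_1\cdots n_p\,(\alpha\cdot\sgn n)^{p-1}R_n=0\qquad\mbox{on }\alpha^\perp\ .
\end{equation}
The terms of $n$ and $-n$ are equal. Divide the tuples $x$ into finitely many classes, according to the set $\mathcal N$ of all solutions of (\ref{n}). On each class, (\ref{rel}) holds for every $\alpha$ in the span of $\mathcal N$. We reach a contradiction if the polynomials $(\alpha\cdot\sgn n)^{p-1}$, $n\in\mathcal N/\pm$, are linearly independent on this span.

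If $\mathcal N=\{\pm n\}$, take $\alpha=n$. This covers $p=2$, where $n=\pm(2,-1)$ or $\pm(3,-1)$. It also covers $p=4$. Indeed, two sign vectors which are not proportional have a sum or a difference with just one or two nonzero entries, all of modulus $2$, and this cannot be orthogonal to $x$. The value $p=1$ does not occur.

There remains the case in which $p=3$ and $\mathcal N$ spans the plane $x^\perp$. Distinct elements of $\mathcal N$ have distinct sign vectors, since otherwise their difference would have one or two nonzero entries, all of modulus $1$. No sign vector is constant, so $\mathcal N/\pm$ has at most three elements. A linear combination of two sign vectors in $\R^3$ has two entries of equal modulus, and so is not $x$. Hence the forms $\alpha\cdot\sgn n$ are pairwise independent on $x^\perp$. The squares of at most three such forms on a plane are linearly independent.
\end{proof}

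\section{Five or more equal masses}\label{five}
In this section we assume condition i) of Theorem~\ref{sharp}. The number $\eps$ is small and will be fixed at the end. The positive constants $C,c$ do not depend on $\eps$, on $L\in\U(\varpi,\eps)$, or on the parameters $r,h$ below. Our Fourier transform is $\hat f(\tau)=\int f(x)e^{-\ii\tau x}dx$.

\subsection{The stroke}
We replace $\varpi^{N-2}$ by the more regular function
$$\chi(t)=\sup_{0<s\le1}\varpi(s)^{N-2}\min\{1,\sqrt{t/s}\}\ .$$
Then $\chi\le1$, $\chi$ is nondecreasing, $\chi(t)/\sqrt t$ is nonincreasing, and $\chi\ge\varpi^{N-2}$ on $(0,1]$. For $t\le1$ we have $\chi(t)\le\sum_{j\ge0,\ 2^{-j}\ge t}\varpi(2^{-j})^{N-2}\sqrt{2^{j+1}t}$, and therefore
\begin{equation}\label{dini}
\int_0^1\chi(t)\,\frac{dt}t<\infty\ .
\end{equation}
Fix a smooth, even probability density $\kappa$, supported in $[-1,1]$, with $\hat\kappa\ge0$. Put
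$$\rho(\vec z)=(\partial_1-\partial_2)(\partial_3-\partial_4)\partial_5\prod_{j=1}^N\kappa(z_j)\ ,\qquad\gamma(r)=\frac1{\cosh\eps r}\ ,$$
and $\vec d=(1,-1,1,-1,0,\ldots,0)$. Choose $(r,h,\vec z)\in\R\times(0,1)\times\R^N$ with density proportional to $\gamma(r)^2h^{-1}\chi(h)|\rho(\vec z)|$, which is possible by (\ref{dini}). Let
$$\vec V=\sgn\rho(\vec z)\,(r\vec d+h\vec z)\ .$$
Since $\rho$ annihilates affine functions, $\E\vec V=0$. By (\ref{sym}), $\vb_L$ is a positive multiple of
\begin{equation}\label{total}
\mathcal V=\int_0^1\!\!\int_\R\gamma(r)^2B(r,h)\,dr\,\chi(h)\,dh\ ,\qquad B(r,h):=\frac1h\int u_L(r\vec d+h\vec z)\,\rho(\vec z)\,d\vec z\ .
\end{equation}

\subsection{One position and one scale}
Let $J=[-3,3]$, and let $\Pi$ be the orthogonal projection of $L^2(J)$ onto the affine functions. Define
$$\|f\|_h^2=\int_J|f|^2+\int_J\!\int_J\frac{|f(x)-f(y)|^2}{|x-y|^2}\,\chi(h|x-y|)\,dx\,dy\ ,\qquad[f]_h=\|f-\Pi f\|_h\ .$$
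Note that $\|f\|_{L^2(J)}\le\|f\|_h\le C\|f\|_{H^1(J)}$, and so $[f]_h\le C\|f\|_h$. For real $f$ put $f^*(\vec x)=(f(x_1)-f(-x_2))(f(x_3)-f(-x_4))$ and
\begin{equation}\label{Q}
Q(f)=\int_{-1}^1ds\int_\R\frac{\ii\tau\,d\tau}{2\pi}\int\rho(\vec x-s\vec e)\,f^*(\vec x)\,e^{-\ii\tau\sum x_j}\,d\vec x\ .
\end{equation}
The integral in $x_5$ decays rapidly in $\tau$, so $Q$ is a bounded quadratic form on $L^2(J)$. Adding an affine function to $f$ changes the two factors of $f^*$ by multiples of $x_1+x_2$ and of $x_3+x_4$. By the form of $\rho$, this does not change $Q(f)$.

\begin{lemma}\label{symbol}
The function $q(t):=Q(\cos t\,\cdot)+Q(\sin t\,\cdot)$ is nonnegative, and $q(t)\ge ct^4$ for $|t|\le1$.
\end{lemma}
\begin{proof}
Let $\overline z=N^{-1}\sum z_j$. For smooth $f$, Fourier inversion in (\ref{Q}) gives
$$Q(f)=N^{-2}\int\rho(\vec z)\,\partial_sf^*(\vec z+s\vec e)\big|_{s=-\overline z}\ d\vec z\ .$$
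The sum of the functions $f^*$ of the cosine and the sine is
$$\cos t(x_1-x_3)+\cos t(x_2-x_4)-\cos t(x_1+x_4)-\cos t(x_2+x_3)\ .$$
Hence, after three integrations by parts,
\begin{align*}
q(t)&=\frac{2t}{N^2}\int\rho(\vec z)\bigl[\sin t(z_1+z_4-2\overline z)+\sin t(z_2+z_3-2\overline z)\bigr]d\vec z\\
&=\frac{8t^4}{N^3}\ \hat\kappa\bigl((1-\tfrac2N)t\bigr)^2\ \hat\kappa\bigl(\tfrac2Nt\bigr)^{N-2}\ .
\end{align*}
Finally, $\hat\kappa\ge0$ everywhere and $\hat\kappa\ge\cos1$ on $[-1,1]$.
\end{proof}

The exponent $N-2$ enters through the next lemma.
\begin{lemma}\label{local}
Let $f(x)=h^{-1}(\phi(r+hx)-\phi(r))$. Then $|B(r,h)-Q(f)|\le C\eps[f]_h^2$.
\end{lemma}
\begin{proof}
Put $f_1=f_3=f$, $f_2(x)=f_4(x)=-f(-x)$, and $f_j(x)=h^{-1}\phi(hx)$ for $j\ge5$. The number $U=h^{-1}u_L(r\vec d+h\vec z)$ solves $\sum f_j(z_j+U)=0$. On the support of $\rho$ we have $|U|\le1$, and $U+1$ is the length of the set of $s\in[-1,1]$ with $\sum f_j(z_j+s)<0$. Since $\int\rho=0$,
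\begin{align*}
B&=\int_{-1}^1ds\int_{\{\sum f_j(x_j)<0\}}\rho(\vec x-s\vec e)\,d\vec x\\
&=\int_{-1}^1ds\int_\R\frac{d\tau}{2\pi\ii\tau}\int\rho(\vec x-s\vec e)\prod_je^{-\ii\tau f_j(x_j)}\,d\vec x\ .
\end{align*}
The second equality is Fourier inversion for the primitive of the image of $\rho(\cdot-s\vec e)$ under $\sum f_j$. This primitive is Lipschitz and has compact support.

Write $f_j=A_j+\Omega_j$ with $A_j=\Pi f_j$. On $J$ we have $A_j(x)=x+O(\eps)$ and
\begin{equation}\label{Om}
|\Omega_j'(x)-\Omega_j'(y)|\le\eps\varpi(h|x-y|)\ ,\qquad|\Omega_j|+|\Omega_j'|\le C\eps\varpi(h)\ .
\end{equation}
The last bound holds because $\Omega_j$, being orthogonal to the affine functions, has two zeros. For $j\le4$ the $A_j$ have a common slope, and $\|\Omega_j\|_h=[f]_h$.

Split each exponential as $e^{-\ii\tau A_j}+(e^{-\ii\tau f_j}-e^{-\ii\tau A_j})$ and expand. This gives $B=\sum_IB_I$, where $I$ is the set of indices at which the difference is chosen. If $I$ misses $\{1,2\}$, the factor multiplying $\rho$ depends on $x_1,x_2$ only through $x_1+x_2$, so $B_I=0$. The same holds if $I$ misses $\{3,4\}$. Each remaining $B_I$ is a signed sum of four integrals
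$$\int_{-1}^1ds\int_\R\frac{d\tau}{2\pi\ii\tau}\prod_{j\notin I}a_j(\tau)\prod_{j\in I}b_j(\tau)\ ,$$
where
$$a_j=\int p_j\,e^{-\ii\tau A_j}dx\ ,\qquad b_j=\int p_j\,(e^{-\ii\tau f_j}-e^{-\ii\tau A_j})\,dx\ ,$$
and $p_j$ is $\kappa(\cdot-s)$ or $\kappa'(\cdot-s)$. Let $\langle\tau\rangle=\max\{1,|\tau|\}$. Integration by parts and Taylor's formula give
$$|a_j|\le C\langle\tau\rangle^{-6}\ ,\qquad|a_j-\hat p_j|\le C\eps\langle\tau\rangle^{-6}\ ,$$
$$|b_j|\le C|\tau|\,\|\Omega_j\|_h\ ,\qquad|b_j+\ii\tau\,\widehat{p_j\Omega_j}|\le C\eps\tau^2\|\Omega_j\|_h\ .$$
We claim that, in addition,
\begin{equation}\label{high}
|b_j(\tau)|\le C\eps\,\varpi(h/\langle\tau\rangle)\ ,\qquad\int|b_j(\tau)|^2\,\chi(h/\langle\tau\rangle)\,\frac{d\tau}{|\tau|}\le C\|\Omega_j\|_h^2\ .
\end{equation}

Assume (\ref{high}) for the moment. The four terms with $|I|=2$ add up to $Q(\Omega_1)+O(\eps[f]_h^2)$, and $Q(\Omega_1)=Q(f)$. If $2<|I|<N$, bound two of the $b_j$ with $j\le4$ by $C|\tau|[f]_h$, and the others by $C\eps$. At least one $a_j$ is present, so $B_I=O(\eps[f]_h^2)$. If $|I|=N$, the first part of (\ref{high}) bounds $|b_3\cdots b_N|$ by $C\eps\chi(h/\langle\tau\rangle)$. The second part, applied to $b_1$ and $b_2$ through the Cauchy--Schwarz inequality, again gives $B_I=O(\eps[f]_h^2)$.

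It remains to prove (\ref{high}). We drop the index $j$. Let $\Psi$ be a primitive of $p$, let $\ell$ be the slope of $A$, and put $E=\Psi\circ f^{-1}-\Psi\circ A^{-1}$. For small $\eps$ this function is supported in $[-2.1,2.1]$, and $b=\widehat{E'}=\ii\tau\hat E$. For $x\in J$,
$$E(f(x))=\Psi(x)-\Psi\bigl(x+\Omega(x)/\ell\bigr)\ ,\qquad E'(f(x))=\frac{p(x)}{\ell+\Omega'(x)}-\frac{p(x+\Omega(x)/\ell)}{\ell}\ .$$
Both are smooth functions of $(x,\Omega,\Omega')$ which vanish when $\Omega=\Omega'=0$. By (\ref{Om}) and the concavity of $\varpi$, we get $|E'|\le C\eps\varpi(h)$ and $|E'(\xi+t)-E'(\xi)|\le C\eps\varpi(h|t|)$ for $|t|\le\pi$. Since $2|b(\tau)|\le\|E'(\cdot+\pi/\tau)-E'\|_{L^1}$, the first part of (\ref{high}) follows.

For the second part, we use
$$|\tau|\,\chi(h/\langle\tau\rangle)\le C+C\int_0^{1/10}|e^{\ii\tau t}-1|^2\,\chi(ht)\,\frac{dt}{t^2}\ ,$$
which for $|\tau|\ge10$ comes from the range $1/2\le|\tau|t\le1$. By Plancherel's theorem, the integral in (\ref{high}) is at most
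$$C\int|E|^2+C\iint_{|\xi-\eta|\le1/10}\frac{|E(\xi)-E(\eta)|^2}{|\xi-\eta|^2}\,\chi(h|\xi-\eta|)\,d\xi\,d\eta\ .$$
Substitute $\xi=f(x)$, $\eta=f(y)$. The map $f$ is bi-Lipschitz, $\chi(2t)\le2\chi(t)$, and
$$|E(f(x))|\le C|\Omega(x)|\ ,\qquad|E(f(x))-E(f(y))|\le C|\Omega(x)-\Omega(y)|+C|x-y|\,|\Omega(x)|\ .$$
This gives the bound $C\|\Omega\|_h^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{sharp}}
Clearly ii) implies iii). Lemma~\ref{four} and Theorem~\ref{finite} show that iii) implies i). Assuming i), we prove that $\mathcal V>0$ in (\ref{total}) unless $L$ is quadratic.

We first absorb the weight $\gamma$. Let $g\in C^1(\R)$ satisfy $g''=\gamma\phi''$ in the sense of distributions. Then $g''=(\gamma\phi')'-\gamma'\phi'$ belongs to $H^{-1}(\R)$. Put $g_{r,h}(x)=h^{-1}g(r+hx)$. Let $f$ be as in Lemma~\ref{local}, let $\Omega=f-\Pi f$, and let $\theta(x)=\gamma(r+hx)/\gamma(r)-1$. Then $\|\theta\|_{C^2(J)}\le C\eps$, and
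$$\bigl(g_{r,h}/\gamma(r)-f\bigr)''=\theta\Omega''=(\theta\Omega)''-2(\theta'\Omega)'+\theta''\Omega\ .$$
So, up to an affine function, $g_{r,h}/\gamma(r)-f$ is the sum of $\theta\Omega$ and a function whose $H^1(J)$ norm is at most $C\eps\|\Omega\|_{L^2(J)}$. Thus $[g_{r,h}/\gamma(r)-f]_h\le C\eps[f]_h$. For small $\eps$, Lemma~\ref{local} and the boundedness of $Q$ yield
\begin{equation}\label{lower}
\gamma(r)^2B(r,h)\ge Q(g_{r,h})-C\eps[g_{r,h}]_h^2\ .
\end{equation}

The $H^1(J)$-valued function $r\mapsto(1-\Pi)g_{r,h}$ has the square integrable Fourier transform $-h^{-1}\omega^{-2}\,\widehat{g''}(\omega)\,(1-\Pi)e^{\ii h\omega\,\cdot}$. Integrate (\ref{lower}) in $r$ and use Plancherel's theorem:
\begin{equation}\label{planch}
\int\gamma(r)^2B(r,h)\,dr\ge\frac1{2\pi h^2}\int\frac{|\widehat{g''}(\omega)|^2}{\omega^4}\Bigl(q(h\omega)-C\eps\,[e^{\ii h\omega\,\cdot}]_h^2\Bigr)d\omega\ .
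\end{equation}

We now integrate over the scales. Put $h_0=1/\langle\omega\rangle$ and $\Theta(\omega)=\omega^4h_0^3\chi(h_0)$. By Lemma~\ref{symbol}, keeping only $h_0/2\le h\le h_0$,
\begin{equation}\label{gain}
\int_0^1q(h\omega)\,\chi(h)\,\frac{dh}{h^2}\ge c\,\Theta(\omega)\ .
\end{equation}
On the other hand,
\begin{equation}\label{loss}
\int_0^1[e^{\ii h\omega\,\cdot}]_h^2\,\chi(h)\,\frac{dh}{h^2}\le C\,\Theta(\omega)\ .
\end{equation}
Indeed, for $h\le h_0$ we have $[e^{\ii h\omega\,\cdot}]_h^2\le C(h\omega)^4$, and this range contributes at most $C\Theta$. The range $h>h_0$ occurs only if $|\omega|>1$, in which case $\Theta=\chi(h_0)/h_0$. Since $\chi(t)/\sqrt t$ is nonincreasing, $\int_{h_0}^\infty\chi(t)t^{-2}dt\le2\Theta$. Hence
$$[e^{\ii h\omega\,\cdot}]_h^2\le C+Ch\int_0^\infty\min\{1,\omega^2t^2\}\,\chi(t)\,\frac{dt}{t^2}\le C+Ch\,\Theta\ .$$
So this range contributes at most $C\Theta\bigl(1+\int_0^1\chi(h)\,dh/h\bigr)$, and (\ref{loss}) follows from (\ref{dini}).

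The constants do not depend on $\eps$. If $\eps$ is fixed small enough, (\ref{planch})--(\ref{loss}) give, for all $L\in\U(\varpi,\eps)$,
$$\mathcal V\ge c\int\bigl|\widehat{\gamma\phi''}(\omega)\bigr|^2\,\langle\omega\rangle^{-3}\,\chi\bigl(1/\langle\omega\rangle\bigr)\,d\omega\ .$$
The last integral is finite because $\gamma\phi''\in H^{-1}$, which justifies the change in the order of integration. It vanishes only if $\phi''=0$, that is, only if $L$ is quadratic. \qed

\begin{center}{\bf References}\end{center}
\begin{description}
\item{[CBH]} Chan, B.; Balmforth, N.J. and Hosoi, A.E.: {\it Building a better snail: lubrication and adhesive locomotion}, Phys. Fluids {\bf 17}, 113101, 2005
\item{[DT]} DeSimone, A. and Tatone, A.: {\it Crawling motility through the analysis of model locomotors: two case studies}, Eur. Phys. J. E {\bf 35}, 85, 2012
\item{[D]} Dorronsoro, J.R.: {\it A characterization of potential spaces}, Proc. Amer. Math. Soc. {\bf 95}, 21--31, 1985
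\item{[GMR]} Gidoni, P.; Margheri, A. and Rebelo, C.: {\it Limit cycles for dynamic crawling locomotors with periodic prescribed shape}, Z. Angew. Math. Phys. {\bf 74}, 46, 2023
\item{[LH]} Lauga, E. and Hosoi, A.E.: {\it Tuning gastropod locomotion: modeling the influence of mucus rheology on the cost of crawling}, Phys. Fluids {\bf 18}, 113102, 2006
\item{[R]} Reimann, P.: {\it Brownian motors: noisy transport far from equilibrium}, Phys. Rep. {\bf 361}, 57--265, 2002
\item{[WL]} Wagner, G.L. and Lauga, E.: {\it Crawling scallop: friction-based locomotion with one degree of freedom}, arXiv:1303.2669, 2013
\item{[W1]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, arXiv:nlin/0506042, 2005
\item{[W2]} Wolansky, G.: {\it On the mobility and efficiency of mechanical systems}, ESAIM Control Optim. Calc. Var. {\bf 13}, \#4, 657--668, 2007
\item{[ZS]} Zames, G. and Shneydor, N.A.: {\it Dither in nonlinear systems}, IEEE Trans. Automat. Control {\bf 21}, 660--667, 1976
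\end{description}
\end{document}
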